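# N-dimensional Convex Obstacle Avoidance with Order-Optimal Worst-Case Travel using Hybrid Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a velocity-controlled spherical robot with exact, finite-range sensing in an unknown convex workspace in $\mathbb R^n$. The obstacles are convex, and their distances from one another and from the workspace boundary exceed the robot's diameter by a known margin. Sawant, Polushin and Tayebi proved that hybrid feedback achieves safe global stabilization among finitely many compact obstacles of this kind. Given a lower bound on the clearance of the target, we obtain stability estimates that do not depend on the sizes, shapes or total number of the obstacles, which may be unbounded. Suppose that $k$ obstacles lie on or near the segment from the start to the target, and that some safe path between them stays within distance $\rho$ of the target. Then the robot stays within distance $6\sqrt n\,\rho$ of the target, and its detours have total length $O(n^{3/2}k\rho)$. A randomized version has expected detour $O(n^{1/2}k\rho)$. For all $n\ge2$, $k\geq 1$ and sufficiently large $\rho$, both travel bounds are worst-case optimal up to absolute constants, even among controllers with unlimited memory.

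## I. Introduction

A robot navigating an unknown environment must reach its target without collisions, preferably without wandering far. Artificial potentials [2] can trap it in local minima. Navigation functions [3] remove these minima in sphere worlds, and the reactive scheme in [4] does so for unknown convex obstacles under a curvature condition. For topological reasons, such continuous feedback laws leave some initial conditions from which convergence fails [3].

Hybrid feedback avoids this obstruction. It was applied to one planar obstacle in [5], to $n$-dimensional ellipsoids in [6], and to planar convex and non-convex obstacles in [7], [8]. In [1, Theorem 1], Sawant, Polushin and Tayebi establish safety, global asymptotic stability and finiteness of the number of jumps for unknown compact convex obstacles in $\mathbb R^n$. Their robot passes an obstacle inside a plane chosen on arrival. This plane can be a poor one, and the detour can be arbitrarily longer than necessary (Remark 2).

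Path length has been studied in online motion planning. The planar Bug algorithms [9] bound it by obstacle perimeters. In [10], an expanding virtual boundary gives a planar bound that is quadratic in the shortest path length $L$. For general obstacles in $\mathbb R^n$ and a fixed clearance, the optimal order is $L^n$ [11]. Competitive ratios for rectangles, boxes and some wider classes of convex obstacles in two and three dimensions appear in [12], [13].

The closest high-dimensional problem is the search for an unknown hyperplane in empty space. Its deterministic competitive ratio is of order $n^{3/2}$. The upper bound is in [14], a nearly matching lower bound is in [15], and the matching one is due to Nazarov [16, Theorem 5.1]. That problem models the search for the edge of a flat plate. A robot facing a general convex body must instead search on an unknown curved surface, without disturbing its progress past the other obstacles.

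This paper gives a hybrid feedback that does so at the same cost per obstacle. Under the separation assumption of [1], and with a known lower bound on the target's clearance, the contributions are the following.

1. *Stability that is uniform over workspaces:* Overshoot, settling time and number of jumps have explicit bounds that involve the workspace only through $\rho$ and $k$. The input is bounded (Theorem 1).
2. *Unbounded and infinitely many obstacles:* The robot converges from every location that a safe path joins to the target.
3. *Order-optimal travel:* For all $n\ge2$, $k\geq1$ and large $\rho$, the best possible worst-case travel is $\Theta(n^{3/2}k\rho)$ for deterministic controllers and $\Theta(n^{1/2}k\rho)$ for randomized ones. The proposed controllers attain these orders (Theorems 1–3).
4. *Comparison with the shortest path:* The deterministic controller travels $O(n^{3/2}kL)$. Among deterministic controllers, this ratio is optimal up to an absolute constant when $k\le2^n$, and up to a constant depending on $n$ for every $k$.

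Several ingredients are borrowed. Motion in planes through the target comes from [1], and the return to the initial segment from Bug2 [9]. Doubling a search radius is classical [17], [10], and searching along signed coordinate directions follows [14]. The lower bounds use the adaptive obstacle placement of [12] and a volume inequality of Tilli [18]. The main new step is the choice of the axis shared by the search planes: it passes through the target and is parallel to the *obstacle normal at the hit point*. Lemma 3 shows that $2(n-1)$ half-planes around this axis always contain a short way past the obstacle.

Sections II and III give the preliminaries and the problem. Section IV describes the controller and Section V analyzes it. Section VI treats randomization and lower bounds, Section VII discusses implementation, and Section VIII concludes. The proofs are in the Appendix.

## II. Notations and Preliminaries

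### A. Notations

We write $\mathcal B_r(p)$ for the closed Euclidean ball, $\mathcal B_r:=\mathcal B_r(0)$, $\mathbb S^{n-1}$ for the unit sphere, $\mathcal L_s(p,q)$ for a line segment, and $\oplus$ for the Minkowski sum.

### B. Projection on a set

Let $\mathcal O$ be nonempty, closed and convex, and let $\Pi(x,\mathcal O)$ be its point nearest to $x$. The function $\operatorname{dist}(\cdot,\mathcal O)$ is convex and 1-Lipschitz. Outside $\mathcal O$ it has a locally Lipschitz gradient, namely the unit vector along $x-\Pi(x,\mathcal O)$.

### C. Planes and half-planes

For orthonormal $e,a$, let $\mathcal P(e,a)$ be their span, with polar angle $\theta$ measured from $e$ towards $a$. The matrix $\mathrm{Sk}(e,a):=ae^\top-ea^\top$ projects a vector onto this plane and rotates it by $\pi/2$. For a unit vector $e$, the set

$$\mathbf A(x,e):=\big\{a\in\mathbb S^{n-1}: a^\top e=0,\ \ x-ee^\top x=\|x-ee^\top x\|\,a\big\}$$

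consists of the vectors $a$ for which $x\in\mathcal P(e,a)$ and $a^\top x\ge0$. For $n\geq2$ it is nonempty, and $\mathbf A$ has a closed graph.

### D. Hybrid system framework

Solutions of $\dot\xi=\mathbf F(\xi)$, $\xi\in\mathcal F$; $\xi^+\in\mathbf J(\xi)$, $\xi\in\mathcal J$, are understood as in [19]. They are parametrized by time $t$ and jump count $j$. A solution with no proper extension is *maximal*, and one with unbounded domain is *complete*.

## III. Problem Formulation

Let $n\ge2$, let $\mathcal W\subseteq\mathbb R^n$ be closed and convex, and let $\mathcal O_0$ be the complement of its interior, possibly empty. The obstacles $\mathcal O_i\subset\mathcal W$, $i\ge1$, form a finite or countable family of nonempty closed convex sets.

The robot is a ball of radius $r\ge0$ whose center obeys $\dot x=u$. It measures $x$ and scans the obstacle points visible from $x$ within a range $R_s$.

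**Assumption 1.** There is a known $\delta>0$ with $\operatorname{dist}(\mathcal O_i,\mathcal O_{i'})\ge2(r+\delta)$ for all distinct $i,i'\ge0$.

Fix a safety margin $r_s\in(0,\delta)$ with $r_a:=r+r_s<R_s$. The clearances and the free space are

$$c_i(x):=\operatorname{dist}(x,\mathcal O_i)-r_a,\qquad c:=\min_{i\ge0}c_i,\qquad \mathcal W_{r_a}:=\{x:c(x)\ge0\}.$$

The target is the origin, and $c(0)>0$. The controller has two parameters, a speed $V>0$ and a distance $\gamma$ with

$$0<\gamma<\min\{\delta-r_s,\ R_s-r_a,\ c(0)\}.\tag{1}$$

Assumption 1 and the triangle inequality give

$$c_i(x)+c_{i'}(y)+\|x-y\|\ge2(\delta-r_s),\qquad i\ne i'.\tag{2}$$

A *safe path* is a continuous path in $\mathcal W_{r_a}$. We measure the difficulty of an initial location $x_0$ by three quantities, none of which the controller knows:

- $L(x_0)$ is the infimum of the lengths of safe paths from $x_0$ to $0$.
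- $\rho(x_0)$ is the infimum of the radii $R$ for which $\mathcal B_R$ contains such a path.
- $k(x_0)$ is the number of indices $i\ge1$ with $c_i\le\gamma/2$ somewhere on $\mathcal L_s(x_0,0)$.

From the definitions and (2),

$$\|x_0\|\le\rho(x_0)\le L(x_0),\qquad k(x_0)\le1+\frac{\|x_0\|}{\delta-r_s}.\tag{3}$$

Safe convergence is impossible when $\rho(x_0)=\infty$. With finitely many compact obstacles, as in [1], $\mathcal W_{r_a}$ is path connected and $\rho$ is finite on all of it.

We seek safety and asymptotic stability from every $x_0$ with $\rho(x_0)<\infty$, with the smallest possible worst-case *travel* $\ell:=\int_0^\infty\|u\|\,dt$.

## IV. Hybrid Control for Obstacle Avoidance

The robot moves along $\mathcal L_s(x_0,0)$ until it meets an obstacle at a *hit point* $h$, where the outward normal is $e$. It backs away to clearance $\gamma$ and follows the obstacle to the ray $\{te:t>0\}$. From there it probes half-planes bounded by the line $\mathbb Re$, turning back whenever $\|x\|$ reaches a radius $R$. The radius doubles after each unsuccessful round of probes. Once the local normal certifies that this obstacle leaves the way to the target clear, the robot moves to the side facing the target and rejoins the initial segment.

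### A. Hybrid control design

By (2), the shells $\mathcal N_i:=\{0\le c_i\le\gamma\}$, $i\ge1$, are disjoint, form a locally finite family, and satisfy $c=c_i$ on $\mathcal N_i$. Their union $\mathcal N$ is thus a closed subset of $\mathcal W_{r_a}$. On $\mathcal N_i$ define

$$\nu(x):=\nabla c_i(x),\qquad\sigma(x):=x^\top\nu(x).$$

The state is $\xi=(x,m,\hat h,e,a,Q,R,l)$. Here $m\in\{0,\dots,5\}$ is the mode, $\hat h,e,a$ are unit vectors, $Q\in\mathbb R^{n\times(n-1)}$ has orthonormal columns, and $R\ge0$. The counter $l$ lies in $\{0,\dots,N-1\}$, where $N:=2(n-1)$. Only $x$ changes during flows, and $x$ does not change at jumps.

The obstacle is followed using the vector

$$v(\xi):=\frac{4R\,\mathrm{Sk}(e,a)\nu(x)}{\max\{4R\,\|\mathrm{Sk}(e,a)\nu(x)\|,\ \gamma\}}.\tag{4}$$

### B. Geometric construction of the flow and jump sets

The table defines $u$, $\mathcal F$ and $\mathcal J$. Flow in mode 0 also requires $x\in\mathcal W_{r_a}$. Flow in the other modes, and every jump, also require $x\in\mathcal N$.

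| Mode $m$ | Input $u$ | Flow condition | Jump condition and next mode |
|---|---|---|---|
| 0, *move-to-target* | $-Vx/\max\{\lVert x\rVert,\gamma/2\}$ | not ($x\in\mathcal N$, $c<\gamma/2$ and $\sigma>0$) | $c\le\gamma/2$ and $\sigma\ge0$: to 1 |
| 1, *lift* | $V\nu$ | none | $c=\gamma$: to 2 |
| 2, *return* | $-Vv$ | $\sigma\ge\gamma/2$ and $a^\top x\ge0$ | $a^\top x\le0$: to 3; $\ \sigma\le\gamma/2$: to 4 |
| 3, *probe* | $Vv$ | $\sigma\ge\gamma/2$ and $\lVert x\rVert\le R$ | $\lVert x\rVert\ge R$: to 2; $\ \sigma\le\gamma/2$: to 4 |
| 4, *descend* | $-Vx/\lVert x\rVert$ | none | $c=\gamma$ and $\sigma\le0$: to 5 |
| 5, *rejoin* | $Vv$ | $a^\top x\ge0$ | $a^\top x\le0$: to 0 |

When several continuations are possible, any of them may be taken.

### C. Update law

Apart from $m$, only the following variables change at jumps.

- $0\to1$: $\hat h^+=x/\|x\|$.
- $1\to2$: $e^+=\nu(x)$, $a^+\in\mathbf A(x,e^+)$, $R^+=\|x\|$ and $l^+=0$. The columns of $Q^+$ are any orthonormal basis of $(e^+)^\perp$.
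- $2\to3$: $a^+$ is $(-1)^l$ times column $\lfloor l/2\rfloor+1$ of $Q$, and $l^+=(l+1) \bmod N$. If $l=0$, then also $R^+=2R$.
- $4\to5$: $e^+=\hat h$ and $a^+\in\mathbf A(x,\hat h)$.

A *maneuver* lasts from a jump $0\to1$ to the next jump $5\to0$. A probe *fails* if it ends with a jump $3\to2$. A *round* consists of the probes of a maneuver, at most $N$ in number, that share one value of $R$.

**Remark 1.** The controller starts with $m=0$, and its other variables are arbitrary. In [1], a start-up timer enforces the same initial mode. The requirement $\gamma<c(0)$ takes the place of the workspace-dependent requirement $\epsilon\le\bar\epsilon$ in [1, Lemma 2].

## V. Stability Analysis

Assumption 1 and condition (1) hold throughout this section.

**Lemma 1.** The closed-loop system satisfies the hybrid basic conditions [19, Assumption 6.5].

*Proof.* See Appendix A.

The next lemma reduces the cost of a maneuver to the size of its last search radius.

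**Lemma 2.** Let a maximal solution begin a maneuver at $h\in\mathcal N_i$. During the maneuver, $x$ stays in $\mathcal N_i$ and moves at speed $V$, and each stay in a mode ends with a jump after a finite time. If there are finitely many probes and $R_f$ is the last value of $R$, then:

1. the maneuver stays in $\mathcal B_{R_f}$ and has length at most $(24N+15)R_f$;
2. it ends at a point $p\in\mathcal L_s(h,0)$ such that $c_i\ge\gamma$ on $\mathcal L_s(p,0)$.

*Proof.* See Appendix B.

It remains to bound $R_f$. At a large radius, two opposite probes can both fail only if they are almost orthogonal to one fixed direction.

**Lemma 3.** Let $\rho:=\rho(x_0)<\infty$, and consider a maneuver that begins at $h\in\mathcal L_s(x_0,0)$ and contains a probe. There is a unit vector $w\perp\nu(h)$, depending only on the workspace, $x_0$ and $h$, with the following property. If probes in the directions $a$ and $-a$ both fail with radius $R>3\rho$, then

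$$(w^\top a)^2\le\frac{9\rho^2}{R^2-9\rho^2}.\tag{5}$$

*Proof.* See Appendix C.

We can now state the main result.

**Theorem 1.** Let Assumption 1 and (1) hold. Let $x_0\in\mathcal W_{r_a}$ satisfy $\rho:=\rho(x_0)<\infty$, and put $k:=k(x_0)$ and

$$\bar\ell:=\|x_0\|+288\,n^{3/2}k\rho.$$

Every maximal solution with $x(0,0)=x_0$ and $m(0,0)=0$ has the following properties:

i) it is complete, with $x\in\mathcal W_{r_a}$ and $\|u\|\le V$ throughout;

ii) $\|x(t,j)\|\le6\sqrt n\,\rho$ at all times, $\|x(t,j)\|\le\|x_0\|$ if $\|x_0\|\le\gamma/2$, and

$$\|x(t,j)\|\le\frac\gamma2\exp\Big(-\frac{2(Vt-\bar\ell)}{\gamma}\Big)\qquad\text{for }t\ge\bar\ell/V;$$

iii) it has at most $4nk\log_2(1+12\sqrt n\,\rho/\gamma)$ jumps;

iv) its travel satisfies $\ell\le\bar\ell\le(1+288\,n^{3/2}k)L(x_0)$.

*Proof.* See Appendix D.

In the workspaces of [1], claims i)–iii) give the three conclusions of [1, Theorem 1]: safety, global asymptotic stability and finitely many jumps. By (3), the bounds are uniform over all workspaces and initial locations with a common bound on $\rho$. Also by (3), the travel is at most quadratic in $L$ in every dimension, in contrast with the order $L^n$ for general obstacles [11].

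**Remark 2.** The controller of [1] has no such uniform bounds. Take $n\ge3$, $\mathcal W=\mathbb R^n$, the single obstacle $[-M,M]\times[-1,1]^{n-2}\times[z,z+1]$ with $z>r+\delta$, and $x_0=(0,\dots,0,2z+1)$. Projection onto this obstacle maps the plane of the first and last coordinates into itself. The update law of [1] therefore admits a solution that never leaves this plane. Its overshoot and travel are at least $M$, whereas $k=1$ and $L$ is bounded independently of $M$.

## VI. Randomization and Optimality

Lemma 3 suggests that a random direction is as good as a whole basis. Define the *randomized controller* by setting $N=2$ and, at each jump $2\to3$ with $l=0$, redrawing $Q$ independently and uniformly among the orthonormal bases of $e^\perp$ before computing $a^+$. All other choices follow a fixed measurable rule.

**Theorem 2.** Under the hypotheses of Theorem 1, the randomized controller keeps $x$ in $\mathcal W_{r_a}$. Almost surely, it jumps finitely often and $x\to0$. Moreover,

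$$\mathbb E\,\ell\le\|x_0\|+2268\sqrt n\,k\rho.$$

*Proof.* See Appendix E.

For the lower bounds, a *controller* is any rule that generates a locally absolutely continuous trajectory from the past positions and full scans, with unlimited memory. Its trajectories in two workspaces thus agree for as long as the scans agree.

A controller is *admissible* if it is safe and convergent whenever $\mathcal W=\mathbb R^n$ contains finitely many compact convex obstacles that satisfy Assumption 1 and lie at distance at least $r+\delta$ from $x_0$ and $0$. A *randomized admissible controller* is a jointly measurable random choice of an admissible controller, made independently of the workspace.

Both proposed controllers qualify once their free choices are fixed. For the randomized one this holds for every outcome of the draws, since no probe can fail once $\mathcal B_R$ contains the shell in its interior.

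**Theorem 3.** Let $n\ge2$, $b\ge1$ and $\rho_0\ge128\,b\,(R_s+r+\delta)$.

i) For every admissible controller, there are a workspace with $b$ obstacles and a start $x_0$ with $\rho(x_0)\le\rho_0$ such that

$$\ell\ge\tfrac1{32}(n-1)^{3/2}\,b\,\rho_0\ge\tfrac1{96}(n-1)^{3/2}\,b^{1-1/n}L(x_0).$$

ii) For every randomized admissible controller, there are a workspace with $b$ obstacles and a start $x_0$ with $\rho(x_0)\le\rho_0$ such that $\mathbb E\,\ell\ge\frac1{128}\sqrt{n-1}\,b\,\rho_0$.

iii) For every admissible controller, there are a workspace and a start $x_0$ with $k(x_0)=b$ such that $\ell\ge\frac1{32}\,b\,L(x_0)$.

*Proof.* See Appendix F.

Claims i) and ii) match Theorems 1 and 2, up to absolute constants, on the instances with $k\le b$ and $\rho\le\rho_0$. For the ratio $\ell/L$, claim i) matches Theorem 1 when $b\le2^n$, and claim iii) matches it in each fixed dimension.

## VII. Implementation Procedure

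The controller needs only $x$ and, when $c(x)\le\gamma$, the nearest scanned point. This point is visible and within range by (1), and it determines $c$, $\nu$ and $\sigma$. No map is stored.

The robot need not distinguish the workspace boundary from an obstacle. Suppose that $0\le c_0(x)\le\gamma$, and compute $\nu$ from any nearest point of $\mathcal O_0$. The hyperplane through that point with normal $\nu$ supports $\mathcal W$. Hence $c_0(0)\le c_0(x)-x^\top\nu$, so $x^\top\nu<0$ by (1), and no maneuver is triggered.

## VIII. Conclusion

Safe global stabilization among unknown, separated convex obstacles can be made uniform over workspaces, with worst-case travel of optimal order in $n$, $k$ and $\rho$ for large $\rho$. The analysis assumes exact measurements and a known lower bound on the target's clearance, and the input is discontinuous at jumps. We do not claim that the constants or the overshoot factor $\sqrt n$ are optimal. For $k$ much larger than $2^n$, the dependence of the best ratio $\ell/L$ on $n$ remains open.

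## Appendix

We repeatedly use the gradient inequality

$$c_i(y)\ge c_i(x)+\nabla c_i(x)^\top(y-x),\qquad i\ge1,\quad x\notin\mathcal O_i.\tag{6}$$

### A. Proof of Lemma 1

The functions $c,\nu,\sigma$ are continuous on the closed set $\mathcal N$, and $0\notin\mathcal N$. The set excluded from the flow in mode 0 is relatively open in $\mathcal W_{r_a}$. All other conditions in the table are closed, so $\mathcal F$ and $\mathcal J$ are closed. The input is continuous on $\mathcal F$.

Each transition is defined on a closed set by a locally bounded map with nonempty values and a closed graph. The jump map is their finite union, so it is outer semicontinuous and locally bounded. ∎

### B. Proof of Lemma 2

Let $K:=\{c_i\le\gamma\}$. This closed convex set contains $h$ in its interior and excludes $0$. Since $c_i(0)>\gamma$ and $c_i(h)\le\gamma/2$, we have $\|h\|>\gamma/2$.

By (6), a point $x\in\partial K$ with $\sigma(x)>0$ is the last point of $K$ on its ray from the origin. If $\sigma(x)<0$, it is the first.

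**Fact 1:** Let $e,a$ be orthonormal and $R>0$. A flow of $\dot x=\pm Vv$ starting in $\partial K\cap\mathcal P(e,a)$ stays in this set, and $\dot\theta$ has the sign of $\pm\sigma$. If $\sigma\neq0$, $\theta\in[0,\pi]$ and $\|x\|\le R$ along the flow, its length is at most $6R$.

*Proof.* We have $\dot x=\pm\lambda\,\mathrm{Sk}(e,a)\nu$ with $\lambda>0$. This vector lies in the plane and is orthogonal to $\nu$, which proves invariance. Moreover,

$$\|x\|^2\dot\theta=(e^\top x)(a^\top\dot x)-(a^\top x)(e^\top\dot x)=\pm\lambda\sigma.$$

Under the last hypotheses, $\theta$ is strictly monotone. The trajectory is then an injective arc on the boundary of the planar convex set obtained by intersecting $K$ with a half-disk of radius $R$. The perimeter of planar convex sets is monotone under inclusion, so the length is at most $(\pi+2)R<6R$. ∎

By Fact 1, flow can continue in modes 2, 3 and 5 whenever no jump is enabled. We now follow the modes in order.

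**Lift.** The normal is constant along a normal ray, so the lift ends at $p_0=h+(\gamma-c(h))e$ with $e=\nu(h)$. Since $e^\top h\ge0$,

$$\gamma/2<\|h\|\le\|p_0\|\le\|h\|+\gamma,\qquad\sigma(p_0)=e^\top p_0\ge\gamma/2.\tag{7}$$

By (6) at $p_0$,

$$e^\top y\le e^\top p_0\qquad\text{for all }y\in K.\tag{8}$$

**Returns and probes.** By (7) and the flow conditions, $\sigma\ge\gamma/2$ throughout modes 2 and 3. Whenever $\|x\|\le R$, this gives

$$\|\mathrm{Sk}(e,a)\nu\|\ge\sigma/\|x\|\ge\gamma/(2R),$$

so the speed is $V$ by (4).

The first return starts at an angle $\theta_0\in[0,\pi/2)$, and $\theta$ decreases. By (8), $\|x\|\cos\theta\le\|p_0\|\cos\theta_0$, so $\|x\|\le\|p_0\|=R$. Within length $6R$, the solution either jumps to mode 4 or starts a probe at the last point $q$ of $K$ on the ray through $e$. In the latter case $\|q\|\le\|p_0\|$.

A probe starts at $q$ with $R\ge2\|p_0\|$, and $\theta$ increases from $0$. The angle cannot reach $\pi$, since then $0\in\mathcal L_s(q,x)\subset K$. Within length $6R$, the probe either jumps to mode 4 or fails at a point with $\|x\|=R$ and $\theta\in(0,\pi)$.

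After a failure, the return retraces the same arc, because each angle determines the last point of $K$ on its ray. It ends at $q$ unless it jumps to mode 4 earlier.

**Descent.** Suppose there are finitely many probes. Then mode 4 is entered at some $p_1\in\partial K\cap\mathcal B_{R_f}$ with $\sigma(p_1)=\gamma/2$. The convex function $\varphi(s):=c_i(sp_1)$ satisfies

$$\varphi(1)=\gamma,\qquad\varphi'(1)=\gamma/2,\qquad\varphi(0)>\gamma.$$

Hence $\varphi\ge\gamma/2$ on $[0,1]$, and there is a unique $s_*\in(0,1)$ with $\varphi(s_*)=\gamma$. Also $\varphi<\gamma$ on $(s_*,1)$ and $\varphi'(s_*)<0$. The descent therefore stays in $\mathcal N_i$ and ends at $p_2=s_*p_1$, where $\sigma<0$.

**Rejoining.** Angles are now measured from $\hat h$. The angle $\theta_2$ of $p_2$ is less than $\pi$, since $0\notin K$. Each ray with angle in $[0,\theta_2)$ meets $\mathcal L_s(h,p_2)$ at a point $y$ with $c_i(y)<\gamma$ and $\|y\|\le R_f$. For $x\in\partial K$ on this ray, (6) gives $\nu(x)^\top(y-x)<0$, so $\sigma(x)\ne0$.

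It follows that $\sigma$ stays negative and $\theta$ decreases. Thus $x$ is the first point of $K$ on its ray, and $\|x\|\le R_f$. By (6), $\nu^\top(x-h)\ge\gamma/2$. The vector $x-h$ lies in the plane and has norm at most $2R_f$, so $\|\mathrm{Sk}(e,a)\nu\|\ge\gamma/(4R_f)$ and the speed is $V$.

Within length $6R_f$, this mode ends at the first point $p$ of $K$ on the ray through $h$. This proves claim 2.

**Length.** The lift has length at most $\gamma\le2R_f$. The first return, the descent and the rejoining contribute at most $6R_f$, $R_f$ and $6R_f$. A round of radius $R$, with its returns, contributes at most $12NR$, and the radii of the rounds sum to at most $2R_f$. All these pieces lie in $\mathcal B_{R_f}$, which proves claim 1. ∎

### C. Proof of Lemma 3

We keep the notation of Appendix B, with $e=\nu(h)$. By (7) and (3), $\gamma<2\rho$ and $\|p_0\|\le3\rho$. Since $3\rho-\gamma>\rho$, there is a safe path from $x_0$ to $0$ inside $\mathcal B_{3\rho-\gamma}$.

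Precede this path by the segment from $h$ to $x_0$. On that segment $c_i\ge0$, by (6) and $\sigma(h)\ge0$. The unit vector $\nabla c_i(z)$ is therefore defined and continuous along the combined path. For $z$ on this path and $y\in K$, (6) gives

$$\nabla c_i(z)^\top y\le\nabla c_i(z)^\top z+\gamma-c_i(z)\le3\rho.\tag{9}$$

Put $g:=\nabla c_i(0)$. At $z=0$, the first inequality in (9) and condition (1) give $g^\top y<0$ for all $y\in K$. Taking $y=q$, a positive multiple of $e$, yields $g^\top e<0$.

Thus $e^\top\nabla c_i(z)$ passes continuously from $1$ to a negative value along the path. Let $w=\nabla c_i(z)$ at a point where it vanishes. Then $w\perp e$, and $w^\top y\le3\rho$ on $K$.

Suppose the two probes fail at

$$p_\pm=R(\cos\theta_\pm\,e\pm\sin\theta_\pm\,a)\in K,\qquad\theta_\pm\in(0,\pi).$$

The vector

$$\sin\theta_-\,p_++\sin\theta_+\,p_-=R\sin(\theta_++\theta_-)\,e$$

has negative inner product with $g$. Since $g^\top e<0$, we get $\theta_++\theta_-<\pi$, and so $\cos\theta_\pm>-\cos\theta_\mp$.

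By (8), $R\cos\theta_\pm\le3\rho$. Together these give $R|\cos\theta_\pm|\le3\rho$, that is, $R\sin\theta_\pm\ge\sqrt{R^2-9\rho^2}$. Finally,

$$\pm R\sin\theta_\pm\;w^\top a=w^\top p_\pm\le3\rho.$$

Choosing the sign that makes the left side nonnegative proves (5). ∎

### D. Proof of Theorem 1

**Search radius.** Consider a maneuver that begins on $\mathcal L_s(x_0,0)$. Suppose that all $N$ probes of a round fail with $R>3\rho$. Summing (5) over the columns of $Q$ gives

$$1\le\frac{9(n-1)\rho^2}{R^2-9\rho^2},\qquad\text{that is,}\qquad R\le3\sqrt n\,\rho.$$

The initial radius is $\|p_0\|\le3\rho$. Hence $R$ is doubled only from values at most $3\sqrt n\,\rho$. There are thus finitely many probes, and

$$R_f\le6\sqrt n\,\rho.\tag{10}$$

**Safety and completeness.** In mode 0, radial motion preserves $c_0\ge0$, because $\{c_0\ge0\}$ is convex and contains the origin. If no jump is enabled at $x\in\mathcal W_{r_a}$, there are two cases. Either $c_i(x)>\gamma/2$ for all $i\ge1$, or $x\in\mathcal N_i$ with $\sigma(x)<0$, in which case $c_i$ is increasing. In both cases the flow can continue in $\mathcal F$.

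By induction, using Lemma 2 and (10), every maneuver begins on $\mathcal L_s(x_0,0)$ and ends on it, closer to the origin. By claim 2 of Lemma 2, no obstacle triggers a second maneuver. There are therefore at most $k$ maneuvers, after which the solution flows forever in mode 0. This proves i).

**Travel.** The motion in mode 0 has total length at most $\|x_0\|$. Each maneuver has length at most $(24N+15)R_f\le48nR_f\le288\,n^{3/2}\rho$. With (3), this proves iv).

**Stability and attractivity.** The first bound in ii) follows from Lemma 2 and (10). Let $t_*$ be the first time at which $m=0$ and $\|x\|\le\gamma/2$. The speed is $V$ before $t_*$, so $t_*\le\bar\ell/V$. Hit points have norm greater than $\gamma/2$, so no further jump occurs and $\dot x=-2Vx/\gamma$ from then on. This gives the other two bounds.

**Number of jumps.** By (7) and (10), a maneuver has at most $s:=\log_2(12\sqrt n\,\rho/\gamma)$ rounds. Here $s>3$, because $\gamma<2\rho$. A maneuver has five jumps, plus at most two for each probe. Its total is at most $5+4(n-1)s\le4ns$, which proves iii). ∎

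### E. Proof of Theorem 2

The proofs of Lemmas 2 and 3 apply to any even $N$ and any unit probe directions orthogonal to $e$. For $a$ uniform on the unit sphere of $e^\perp$, a fixed unit vector $w\in e^\perp$ and $0<\tau<1$,

$$\Pr(|w^\top a|\le\tau)\le\tau\sqrt{n-1}.$$

Indeed, this probability is $0$ for $n=2$ and $\frac2\pi\arcsin\tau$ for $n=3$. For $n\ge4$, the density of $w^\top a$ is at most $\sqrt{(n-1)/(2\pi)}$.

Condition on the past at the beginning of a maneuver, which fixes $w$. Let $R_*$ be the first term of the sequence $2^s\|p_0\|$, $s\ge1$, that is at least $12\sqrt n\,\rho$. Then $R_*\le24\sqrt n\,\rho$.

By (5), both probes of a round with $R\ge R_*$ can fail only if $(w^\top a)^2\le1/(16n-1)$. Given the earlier rounds, this has probability at most $1/4$. Hence $\Pr(R_f\ge2^sR_*)\le4^{-s}$, the maneuver ends almost surely, and

$$\mathbb E R_f\le R_*\Big(1+\sum_{s\ge1}2^{s-1}4^{-s}\Big)\le36\sqrt n\,\rho.$$

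By Lemma 2 with $N=2$, the expected length of the maneuver is at most $63\cdot36\sqrt n\,\rho=2268\sqrt n\,\rho$. Safety, convergence and the bound $k$ on the number of maneuvers follow as in Appendix D. ∎

### F. Proof of Theorem 3

Put $d:=n-1$ and $H:=R_s+r+\delta$. We use Tilli's inequality [18]: a compact connected set $\Gamma\subset\mathbb R^d$ of one-dimensional Hausdorff measure $|\Gamma|$ satisfies

$$\operatorname{vol}(\operatorname{conv}\Gamma)\le|\Gamma|^d/(d!)^2.\tag{11}$$

**Layered workspaces.** Write $x=(y,z)\in\mathbb R^d\times\mathbb R$ and let $x_0=(0,3MH)$, where $M$ is a positive integer. Divide the heights $[0,3MH]$ into $M$ layers of thickness $3H$, numbered from the top. Layer $i$ contains the plate $\mathcal O_i=C_i\times I_i$, where $I_i$ is the middle third of the layer and $C_i\subset\mathbb R^d$ is compact and convex, or empty. These workspaces belong to the class in the definition of admissibility.

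Let $\widehat C_i:=C_i\oplus\mathcal B_{r_a}$. A safe path can move freely in the top and bottom hyperplanes of each layer. It can cross layer $i$ vertically at any $y$ outside the interior of $\widehat C_i$.

Fix an admissible controller. Let $t_i$ be the first time the robot reaches the top of layer $i$, let $y_i$ be its horizontal position then, and put $t_{M+1}=\infty$. Since $H>R_s$, the trajectory up to $t_i$ depends only on $C_1,\dots,C_{i-1}$.

**Fact 2:** Given $C_1,\dots,C_{i-1}$ and $\Lambda>0$, there is a curve $\Gamma_i\subset\mathbb R^d$ from $y_i$, of length at most $\Lambda$, with the following property. If $C_i\supseteq\Gamma_i\oplus\mathcal B_{R_s}$, then the robot travels at least $\Lambda$ between $t_i$ and $t_{i+1}$.

*Proof.* Take provisionally $C_i=\mathcal B_{\Lambda+R_s}(y_i)$, with the lower layers empty. To pass this plate, the robot must travel more than $\Lambda$ after $t_i$, and it stays above the plate during the first $\Lambda$ units. Let $\Gamma_i$ be the horizontal projection of that part of the trajectory.

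Any plate with $C_i\supseteq\Gamma_i\oplus\mathcal B_{R_s}$ gives the same scans along this part, whatever the lower layers contain. The robot therefore repeats it. ∎

**Claim i).** Take $M=b$ and $\Lambda=d^{3/2}\rho_0/32$, and successively set $C_i=\operatorname{conv}\Gamma_i\oplus\mathcal B_{R_s}$. Fact 2 gives $\ell\ge b\Lambda$.

To bound the volume of $\widehat C_i$, attach to $\Gamma_i$ the $2d$ segments of length $2\sqrt d\,R_s$ that leave $y_i$ in the signed coordinate directions. The resulting connected set $\Gamma'$ satisfies

$$|\Gamma'|\le\Lambda+4d^{3/2}R_s\le d^{3/2}\rho_0/16,\qquad\operatorname{conv}\Gamma'\supseteq\mathcal B_{2R_s}(y_i).$$

Since $r_a<R_s$, we have $\widehat C_i-y_i\subseteq2(\operatorname{conv}\Gamma'-y_i)$. Using (11) and $(d!)^2>(d^2/8)^d$,

$$\operatorname{vol}\widehat C_i\le\frac{(d^{3/2}\rho_0/8)^d}{(d!)^2}<\Big(\frac{\rho_0}{\sqrt d}\Big)^d\le\operatorname{vol}\mathcal B_{\rho_0/2}.\tag{12}$$

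The last step compares the ball with its inscribed cube. Thus every ball of radius $\rho_0/2$ in $\mathbb R^d$ has a point outside $\widehat C_i$. Crossing each layer at such a point of $\mathcal B_{\rho_0/2}$ gives $\rho(x_0)\le\rho_0/2+3bH\le\rho_0$.

Now choose $y$ uniformly in the ball of radius $b^{1/n}\rho_0/2$ about the origin of $\mathbb R^d$. By (12), the expected number of sets $\widehat C_i$ containing $y$ is at most $b^{1-d/n}=b^{1/n}$. Fix a point $y$ that lies in at most $b^{1/n}$ of them.

Move horizontally to $y$, descend, and move horizontally to the target. Bypass each obstructing plate with a horizontal detour of length at most $\rho_0$. This gives

$$L(x_0)\le3bH+2b^{1/n}\rho_0\le3b^{1/n}\rho_0,$$

which completes the proof of i).

**Claim ii).** Take $M=b$, $\Lambda=\sqrt d\,\rho_0/32$, and independent uniform unit vectors $g_1,\dots,g_b\in\mathbb R^d$. Set

$$C_i=\{y:\ g_i^\top y\le\rho_0/4,\ \ \|y\|\le(b+1)\Lambda+R_s\}.$$

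Layer $i$ can be crossed at $\rho_0g_i/2$, so $\rho(x_0)\le\rho_0$.

Fix an admissible controller. The curve $\Gamma_i$ is independent of $g_i$. With probability at least $1/2$ we have $g_i^\top y_i\le0$. The total variation of $g_i^\top y$ along $\Gamma_i$ has mean at most $\Lambda/\sqrt d=\rho_0/32$, so it exceeds $\rho_0/8$ with probability at most $1/4$. The event $G_i$ that $g_i^\top y\le\rho_0/8$ on all of $\Gamma_i$ therefore has probability at least $1/4$.

If $\ell\le b\Lambda$, then $\|y_i\|\le b\Lambda$ for all $i$. In that case $G_i$ implies $C_i\supseteq\Gamma_i\oplus\mathcal B_{R_s}$, because $R_s\le\rho_0/8$, and Fact 2 gives $\ell\ge\Lambda\sum_i\mathbf 1_{G_i}$. The same inequality is trivial if $\ell>b\Lambda$.

The mean travel is thus at least $b\Lambda/4$. Averaging over a random choice of controller and exchanging the expectations gives fixed vectors $g_1,\dots,g_b$ with $\mathbb E\,\ell\ge b\Lambda/4$.

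**Claim iii).** Take $M=b(b+1)$ and $D=128b^2H$. Divide the layers into $b$ consecutive groups of $b+1$. In the last layer of each group, put a large plate with $C_i=\mathcal B_D$. In every other layer, put a small plate with $C_i=\mathcal B_{D/(4b)}(y_i)$ if $\|y_i\|\ge D/2$, and nothing otherwise. Small plates are at distance at least $D/4>r_a+\gamma$ from the vertical axis, so $k(x_0)=b$.

If a group has all $b$ of its small plates, each costs at least $D/(4b)$. Otherwise the robot has $\|y\|<D/2$ at some time in that group before passing the large plate, which then costs at least $D/2$. Hence $\ell\ge bD/4$.

Choose $y$ uniformly on the interval $[2D,3D]$ of a horizontal coordinate axis. It avoids every dilated large plate. Each dilated small plate has horizontal diameter at most $D/b$, so it contains $y$ with probability at most $1/b$.

There are at most $b^2$ small plates, so some $y$ is obstructed by at most $b$ of them. Each requires a detour of at most $D/b$. Therefore $L(x_0)\le3MH+6D+D\le8D$, which proves iii). ∎
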